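# Adaptive Estimation of Regression Slopes and Universal Coding of the Smoothed Errors: An Equivalence for Random Designs

Claude

*Autonomous unpublished manuscript*

*Adaptive regression estimates are known for i.i.d. errors and for particular models of dependence or heterogeneity. We ask which classes of joint error distributions allow adaptation when no such structure is assumed. The covariates are i.i.d., sub-Gaussian, of fixed dimension and independent of the errors, and the errors have bounded average second moment. We call the errors regular if slight Gaussian noise changes their Fisher information per observation only slightly. For a class of regular error distributions that is closed under the addition of Gaussian white noise, we prove that one estimate of the slopes has oracle efficiency throughout the class if and only if the smoothed errors have a universal code. This means that one distribution lies within Kullback–Leibler divergence o(n) of each smoothed error distribution. Without regularity or closure, the equivalence holds for efficiency in measure over the variance of the added noise. Under a fourth moment bound we also find the price of adaptation: the minimax loss of information, integrated over the noise variance, is asymptotically twice the minimax coding redundancy per observation.*

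**Keywords** Adaptive estimation; Fisher information; Heterogeneous errors; Kernel smoothing; Linear regression; Universal coding.

**Mathematics Subject Classification** 62F35; 62J05; 62B10.

## 1. Introduction

Consider observations from the linear model

$$y_i=\alpha+x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the covariates $x_i\in\mathbb R^p$ are i.i.d. and independent of the error vector $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. An oracle who knows the joint distribution $Q$ of $\epsilon$ can usually estimate $\beta$ more accurately than the least squares estimate (LSE) does. An estimate is adaptive if it does as well as the oracle, to first order, without knowing $Q$.

The problem goes back to Stein (1956). For i.i.d. errors, Stone (1975) solved it in the symmetric location model and Bickel (1982) in regression. Klaassen (1987) showed that, under i.i.d. sampling, efficient estimation is equivalent to suitably consistent and unbiased estimation of the influence function. Yao and Zhao (2013) proposed to maximize a likelihood built from a Gaussian kernel density estimate of the residuals. Recent work with independent observations includes Feng et al. (2024), Compton and Schramm (2026) and Young et al. (2026). For errors that are not i.i.d., efficiency theory has been developed one model at a time. Examples are an unknown spectrum (Hannan, 1963), an unknown variance function (Carroll, 1982; Robinson, 1987), incidental parameters (Bickel and Klaassen, 1986), and parametric time series with an unknown innovation density (Kreiss, 1987; Drost et al., 1997). These results give sufficient conditions within a chosen structure. To our knowledge, no condition that is both necessary and sufficient has been published for general joint error distributions.

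Our starting points are two features of Yao and Zhao (2013): their remark that centered covariates make error symmetry unnecessary, and their use of the Gaussian kernel. We show that together these make independence and identical distribution of the errors unnecessary too. After Gaussian smoothing on $\mathbb R^n$, every suitably bounded estimating function is asymptotically linear along a random design, at every fixed error vector. Gaussian smoothing also converts Kullback–Leibler error into score error, and back.

Assume that $p$ is fixed, the covariates are sub-Gaussian, and $E|\epsilon|^2=O(n)$. We prove the following.

1. Any distribution within divergence $o(n)$ of the smoothed errors yields a kernel estimate with oracle efficiency, provided that the errors are regular in the sense of (2.2).
2. Conversely, any estimate that keeps oracle efficiency when Gaussian white noise of arbitrary variance is added yields such a distribution. For regular classes closed under this operation, adaptation is therefore equivalent to universal coding in the sense of Davisson (1973).
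3. For any class with a fourth moment bound, the unavoidable loss of information, integrated over the variance of the added noise, is asymptotically twice the minimax redundancy per observation.

The identities that link entropy to scores are known (Stam, 1959; Barron, 1986; Verdú, 2010). No and Weissman (2014) used identities of this kind to equate minimax filtering regret with a channel capacity, and Song et al. (2021) used them to bound the likelihood of a score-based generative model. Gupta et al. (2023) used smoothed Fisher information in i.i.d. location estimation. What we add is the reduction, in both directions, between estimating regression slopes and estimating the score of an arbitrary $n$-dimensional distribution from one draw.

Section 2 defines the estimate and states the theorems. Section 3 gives examples and Section 4 a summary. All proofs are in the Appendix.

## 2. Kernel Regression Estimate Based on a Universal Code

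### 2.1. The Oracle and the Estimation Method

Let $\mu$ and $\Sigma$ be the mean and covariance of $x_i$, and let $|\cdot|$ be the Euclidean norm. Suppose that $Q$ has a density $q$ on $\mathbb R^n$ whose square root has a square integrable weak gradient. Put

$$s=-\nabla\log q,\qquad I(Q)=E|s(\epsilon)|^2,\qquad \Lambda=\frac{|s(\epsilon)|^2}{n},\qquad \Delta=\frac1{\sqrt n}\sum_{i=1}^n(x_i-\mu)s_i(\epsilon). \tag{2.1}$$

For other $Q$ put $I(Q)=\infty$. Write $Q^t$ for the distribution of $\epsilon^t=\epsilon+\sqrt t\,Z$, where $Z\sim N(0,I_n)$ is independent of everything else. A sequence $Q=(Q_n)$ of error distributions is **regular** if

$$\lim_{h\downarrow0}\ \limsup_{n\to\infty}\ \frac{I(Q_n)-I(Q_n^h)}{n}=0. \tag{2.2}$$

For i.i.d. errors with a fixed density, this says exactly that the Fisher information is finite. No compatibility between different $n$ is required, and we often drop the index $n$.

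Throughout we use Conditions C1–C2 of the Appendix: the covariates are i.i.d., sub-Gaussian, of fixed dimension and independent of the errors, $\Sigma$ is nonsingular, and $E|\epsilon|^2=O(n)$.

**Proposition 2.1.** *Assume C1–C2 and let $Q$ be regular. For each $b\in\mathbb R^p$, the log-likelihood ratio of $(\alpha-\mu^Tb/\sqrt n,\ \beta+b/\sqrt n)$ to the true parameter $(\alpha,\beta)$ is*

$$b^T\Delta-\tfrac12\Lambda\, b^T\Sigma b+o_p(1).$$

*Both $\Lambda$ and $1/\Lambda$ are $O_p(1)$. The conditional distribution of $\Lambda^{-1/2}\Delta$ given $\epsilon$ converges to $N(0,\Sigma)$ in probability.*

Along subsequences the oracle's experiment is thus locally asymptotically mixed normal, and its optimal estimates have normalized error $(\Lambda\Sigma)^{-1}\Delta+o_p(1)$ (Jeganathan, 1982). Accordingly, we call $\hat\beta$ **efficient at $Q$** if, for all $(\alpha,\beta)$,

$$d_n(\hat\beta,Q)=E\min\left\{1,\ \left|\sqrt n(\hat\beta-\beta)-(\Lambda\Sigma)^{-1}\Delta\right|\right\}\to0. \tag{2.3}$$

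The minimum is read as 1 when $\Lambda=0$. For i.i.d. errors, (2.3) is the usual expansion of the oracle maximum likelihood estimate.

We now construct the estimate. Its input is a distribution $W=W_n$ on $\mathbb R^n$ with a finite second moment, which we call a **code**. A typical code is a mixture of candidate error distributions.

Let $J$ be the centering matrix. Let $w_r$ be the density of $J(\eta+\sqrt r Z)$, with $\eta\sim W$, on the hyperplane $\mathcal H=\{e:\sum_i e_i=0\}$. This is a Gaussian kernel density, and its score is

$$\varphi_r(e)=-\nabla\log w_r(Je)\in\mathcal H,\qquad e\in\mathbb R^n. \tag{2.4}$$

Write $P_hg(e)=E\,g(e+\sqrt hZ)$, and let $\Pi_h$ be the projection onto the centered ball of radius $2\sqrt{n/h}$. For $k=1,\dots,K$, where $K=\lceil\log n\rceil$, define

$$\psi_k=k\int_0^{1/k}P_{1/k+r}(\Pi_{1/k}\varphi_r)\,dr,\qquad G_k=2\operatorname{div}\psi_k-|\psi_k|^2,\qquad \pi_k=\frac{\exp(KG_k/n)}{\sum_{l=1}^K\exp(KG_l/n)}. \tag{2.5}$$

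The criterion $G_k$ is that of Stein (1981) and Hyvärinen (2005). Exponential weighting of such criteria follows Leung and Barron (2006).

Let $\tilde\beta$ and $\tilde\epsilon$ be the least squares slopes and residuals, and let $\hat\Sigma$ be the sample covariance of the $x_i$, with divisor $n$. Put

$$\hat\psi=\sum_k\pi_k(\tilde\epsilon)\psi_k(\tilde\epsilon),\qquad \hat\Lambda=\frac1n\sum_k\pi_k(\tilde\epsilon)\operatorname{div}\psi_k(\tilde\epsilon).$$

The estimate is

$$\hat\beta_W=\tilde\beta+(n\hat\Lambda\hat\Sigma)^{-1}\sum_{i=1}^n x_i\hat\psi_i, \tag{2.6}$$

with an arbitrary value when the inverse does not exist. It does not use the distribution of the covariates.

### 2.2. Asymptotic Results

Let $D(\cdot\|\cdot)$ denote Kullback–Leibler divergence.

**Theorem 2.1.** *Assume C1–C2. Let $Q$ be regular, and suppose that*

$$D(Q_n^t\,\|\,W_n)=o(n)\quad\text{for every }t>0. \tag{2.7}$$

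*Then $\hat\beta_W$ is efficient at $Q$. Moreover $\hat\Lambda-\Lambda=o_p(1)$ and*

$$(n\hat\Lambda\hat\Sigma)^{1/2}(\hat\beta_W-\beta)\xrightarrow{d}N(0,I_p).$$

No rate is required in (2.2) or (2.7). The next theorem is our main result.

**Theorem 2.2.** *Assume C1, and let $\mathcal Q$ be any collection of error sequences that satisfy C2. The following are equivalent.*

*(a) There is an estimate $\hat\beta$ such that $\int_a^Td_n(\hat\beta,Q^t)\,dt\to0$ for all $Q\in\mathcal Q$, all $0<a<T<\infty$ and all $(\alpha,\beta)$.*

*(b) There are codes $W_n$ such that (2.7) holds for all $Q\in\mathcal Q$.*

*If every $Q\in\mathcal Q$ is regular and $Q^t\in\mathcal Q$ for all $t>0$, they are also equivalent to:*

*(c) There is an estimate that is efficient at every $Q\in\mathcal Q$.*

*Under (b), the estimate can be taken to be $\hat\beta_W$.*

**Remark 2.1.** The theorem covers both pointwise and uniform adaptation. For the first, let each member of $\mathcal Q$ be the sequence of marginals of one process. For the second, take classes $\mathcal Q_n$ with a common bound in C2, and let $\mathcal Q$ consist of all sequences with $Q_n\in\mathcal Q_n$. By Lemma A.5, (b) then says that the minimax redundancy

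$$R_n(t)=\inf_W\ \sup_{Q\in\mathcal Q_n}D(Q^t\|W) \tag{2.8}$$

is $o(n)$ for each $t>0$. This quantity is also the capacity of the channel with input $Q$ and output $\epsilon^t$ (Haussler, 1997).

**Remark 2.2.** Stein's orthogonality condition cannot detect when (b) fails. Since $E(\Delta\mid\epsilon)=0$, the slope score is orthogonal to every nuisance score for $Q$, in every class of error distributions.

**Remark 2.3.** The added noise is a real part of the converse. Let $\epsilon_i=m_i+\eta_i$, where the $m_i\in\{-2,2\}$ are arbitrary constants and the $\eta_i$ are i.i.d. on $[-1,1]$ with finite Fisher information. One function is the score of all these $2^n$ distributions, so at $t=0$ there is no score to learn. Yet (b) fails, by Corollary 3.1 below. We do not claim that (b) is necessary for efficiency at $t=0$ alone.

### 2.3. The Price of Adaptation

To measure what is lost when (b) fails, let a *procedure* $\delta=(\hat\beta,\hat\Lambda)$ report an estimate and a bounded precision $\hat\Lambda\ge0$. We require the usual equivariance: replacing each $y_i$ by $y_i+c+x_i^Tb$ adds $b$ to $\hat\beta$ and leaves $\hat\Lambda$ unchanged. For a rank-deficient design we require only $\hat\Lambda=0$. With $|u|_\Sigma^2=u^T\Sigma u$, define the information loss

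$$L(\delta,Q)=\frac{I(Q)}n-E\left\{2\hat\Lambda-\hat\Lambda^2\,\frac np|\hat\beta-\beta|_\Sigma^2\right\}. \tag{2.9}$$

For the best constant $\hat\Lambda$, the expectation in (2.9) is the reciprocal of the normalized mean squared error. So $L$ is the oracle's information minus the precision achieved. A random $\hat\Lambda$ is allowed because the oracle's own precision $\Lambda$ can be random.

Put

$$A_n(a,T)=\inf_{(\delta_t)}\ \sup_{Q\in\mathcal Q_n}\int_a^TL(\delta_t,Q^t)\,dt.$$

The procedures may depend measurably on $t$, and on the covariate distribution, but not on $Q$.

**Theorem 2.3.** *Assume C1. Let $\mathcal Q_n$ be any nonempty classes of distributions with $E|\epsilon|^4\le v^2n^2$. For fixed $0<a<T<\infty$,*

$$\frac{2R_n(a)}n-\frac vT-o(1)\ \le\ A_n(a,T)\ \le\ \frac{2R_n(a)}n+o(1).$$

*In particular, $\lim_{T\to\infty}\limsup_n|A_n(a,T)-2R_n(a)/n|=0$.*

This theorem assumes no regularity, and the members of $\mathcal Q_n$ may even be point masses.

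## 3. Examples

Let $\mathcal W_2$ be the quadratic Wasserstein distance. Coupling and the joint convexity of $D$ give

$$D(Q^t\|\tilde Q^t)\le \mathcal W_2^2(Q,\tilde Q)/(2t). \tag{3.1}$$

For i.i.d. errors, mix the smoothed product distributions over a countable $\mathcal W_2$-dense set of marginals. By (3.1) and Lemma A.5, this gives (2.7) for every marginal with finite variance. Under C1, Theorem 2.1 therefore recovers classical adaptation of the slopes for all densities with finite variance and finite Fisher information.

For general classes, let $N_n(\eta)$ be the covering number of $\mathcal Q_n$ at radius $\eta$ in the metric $\mathcal W_2/\sqrt n$. Consider the condition

$$\log N_n(\eta)=o(n)\quad\text{for every }\eta>0. \tag{3.2}$$

Let $\mathcal P$ be a set of univariate densities with uniformly integrable second moments and with $\sup_{f\in\mathcal P}\{I(f)-I(f^h)\}\to0$ as $h\downarrow0$. Fix $B_0>1$. We take $\mathcal Q_n$ to be an arbitrary set of distributions of one of three types.

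**Case 1.** The $\epsilon_i$ are independent, with possibly different densities $f_i\in\mathcal P$.

**Case 2.** $\epsilon\sim N(0,\Omega)$, where the eigenvalues of $\Omega$ lie in $[1/B_0,B_0]$.

**Case 3.** $\epsilon=F\zeta$, where $\zeta$ is as in Case 1 with mean zero, and the matrices $F$ and $F^{-1}$ have operator norms at most $B_0$.

**Corollary 3.1.** *Assume C1. In Cases 1–3, (3.2) implies that there is one estimate with*

$$\sup_{Q\in\mathcal Q_n}d_n(\hat\beta,Q^t)\to0\quad\text{for every fixed }t\ge0. \tag{3.3}$$

*In Cases 1 and 2, (3.2) is also necessary for (3.3).*

*Change points.* In Case 1, let the density change at most $k_n$ times, at unknown positions, and let $\mathcal P$ have at least two members. If $k_n=o(n)$, counting positions and covering $\mathcal P$ gives (3.2). If $k_n\ge cn$ along a subsequence, the Varshamov–Gilbert bound shows that (3.2) fails. So (3.3) is attainable exactly when $k_n=o(n)$. The oracle here knows every change point and every density, while the average segment length may grow arbitrarily slowly.

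*Systems of equations.* In Case 2, let the errors form $m$ independent blocks of size $d$ with a common unknown covariance matrix. For small fixed $\eta$, $\log N_n(\eta)$ has order $d^2$, while $n=md$. So generalized least squares with known covariance can be matched in the sense of (3.3) exactly when $d/m\to0$.

*Autoregression with breaks.* Let $\epsilon_i=\theta_i\epsilon_{i-1}+\zeta_i$, with $\epsilon_0=0$, $|\theta_i|\le\theta<1$ and $\zeta$ as in Case 3. If the pair $(\theta_i,f_i)$ changes at most $k_n=o(n)$ times, the same count gives (3.2), and hence (3.3).

## 4. Summary

With i.i.d. sub-Gaussian covariates and errors of bounded average second moment, a Gaussian kernel turns a good code for the smoothed errors into an efficient estimate of the slopes whenever the errors are regular. An estimate that stays efficient under added white noise can in turn be converted into a code. Under a fourth moment bound, the redundancy of the best code gives the integrated price of adaptation.

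The results are first-order asymptotic statements about the slopes, and we make no claim about the cost of computing (2.6). Dependent covariates, growing $p$, and errors whose information grows faster than $n$ remain open.

## Appendix: Proofs

We use the following conditions.

**C1.** The dimension $p$ is fixed. The $x_i$ are i.i.d. from a fixed sub-Gaussian distribution with nonsingular covariance $\Sigma$, and they are independent of $\epsilon$.

**C2.** $E|\epsilon|^2=O(n)$.

Let $X$ be the matrix with rows $(x_i-\mu)^T$ and columns $X_j$. A *field* is a measurable map $\mathbb R^n\to\mathbb R^n$. We write $\|\cdot\|_2$ for the $L^2$ norm, $\tilde O$ for a bound up to powers of $\log n$, and $H$ for differential entropy. The score of $Q^t$ is $s_t$, and $E_t$ is expectation under $Q^t$.

We use three known facts.

**(F1)** $s_t(\epsilon^t)=E(Z\mid\epsilon^t)/\sqrt t$. If $I(Q)<\infty$, then also $s_t(\epsilon^t)=E\{s(\epsilon)\mid\epsilon^t\}$. Hence $I(Q^t)\le n/t$, the function $I(Q^t)$ is nonincreasing in $t$, and for every field $\varphi$,

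$$E|\varphi(\epsilon^t)-s(\epsilon)|^2=I(Q)-I(Q^t)+E_t|\varphi-s_t|^2. \tag{A.1}$$

In particular, a regular sequence has $I(Q)=O(n)$.

**(F2)** If $R$ has finite entropy and a finite second moment, then $H(R^u)-H(R)=\frac12\int_0^uI(R^r)\,dr$. This is de Bruijn's identity (Stam, 1959; Barron, 1986).

**(F3)** If $R$ and $W$ are distributions with finite second moments on a Euclidean space, then

$$D(R\|W)=\tfrac12\int_0^\infty E_{R^r}|s_{R^r}-s_{W^r}|^2\,dr.$$

This is the identity of Verdú (2010), written in terms of scores by (F1).

We also need a truncation bound. For $t\ge h$ and any field $\varphi$,

$$E_t|\Pi_h\varphi-s_t|^2\le E_t\min\{|\varphi-s_t|^2,\,16n/h\}+9\sqrt n/h. \tag{A.2}$$

To see this, note that $|\Pi_h\varphi-\Pi_hs_t|\le\min\{|\varphi-s_t|,4\sqrt{n/h}\}$. By (F1) and Jensen's inequality,

$$E_t|\Pi_hs_t-s_t|^2\le E(|Z|-2\sqrt n)_+^2/h\le \operatorname{var}(|Z|)/h\le1/h.$$

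The triangle and Cauchy–Schwarz inequalities give (A.2).

### A.1 Proofs of Proposition 2.1 and Theorem 2.1

The first lemma holds at every deterministic error vector.

**Lemma A.1.** *Let $X$ be as above, under C1. Let $\psi=P_hg$, where $0<h\le1$ and $g:\mathbb R^n\to\mathbb R^d$ is measurable with $|g|\le B$. Let $M\ge1$ and $\rho=Mh^{-1/2}n^{-1/4}$. There are constants $c,C$, depending only on the covariate distribution, such that if $\rho\le c$ then for every $e\in\mathbb R^n$,*

$$\Big\|\sup_{|b|\le M}|\psi(e+Xb/\sqrt n)-\psi(e)|\Big\|_2\le CB\rho. \tag{A.3}$$

*If $d=n$, then $|\operatorname{div}\psi|\le B\sqrt{n/h}$ and*

$$\Big\|\sup_{|b|\le M}\Big|X^T\{\psi(e+Xb/\sqrt n)-\psi(e)\}-\frac{\operatorname{div}\psi(e)}{\sqrt n}\Sigma b\Big|\Big\|_2\le CBn^{1/4}\rho^2. \tag{A.4}$$

*Proof.* Let $\mathrm{He}_k$ be the Hermite tensor of order $k$. Expanding the Gaussian likelihood ratio gives

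$$\psi(e+u)=E\Big\{g(e+\sqrt hZ)\,e^{\langle u,Z\rangle/\sqrt h-|u|^2/(2h)}\Big\}=\sum_{k\ge0}\frac{T_k[u^{\otimes k}]}{\sqrt{h^kk!}},$$

where $T_k=E\{g(e+\sqrt hZ)\otimes \mathrm{He}_k(Z)\}/\sqrt{k!}$. Bessel's inequality, applied to each coordinate of $g$, bounds the Hilbert–Schmidt norm: $\|T_k\|_{HS}\le B$. When $d=n$ we have $\operatorname{div}\psi(e)=\operatorname{tr}T_1/\sqrt h$, which gives the bound on the divergence.

Let $V$ be a random vector, $V'$ an independent copy and $T$ a linear map. Then

$$E|TV|^2\le\|T\|_{HS}^2\,\|EVV^T\|_{HS}=\|T\|_{HS}^2\,(E\langle V,V'\rangle^2)^{1/2}.$$

Take $V=X_{j_1}\otimes\dots\otimes X_{j_m}$. Each $\langle X_j,X_j'\rangle$ is a sum of $n$ independent centered sub-exponential variables, so its $L^{2m}$ norm is at most $Cm\sqrt n$. Hölder's inequality gives

$$\|TV\|_2\le\|T\|_{HS}\,(Cm)^{m/2}n^{m/4}. \tag{A.5}$$

Put $u=Xb/\sqrt n$, expand $u^{\otimes k}$ into $p^k$ products of columns, and bound each $|b_j|$ by $M$. By (A.5) with $m=k$ and Stirling's formula, the $k$th term contributes at most $B(C\rho)^k$ to the left side of (A.3). Summing over $k\ge1$ proves (A.3).

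In (A.4) there is one more column, so $m=k+1$ and the $k$th term contributes at most $Bn^{1/4}(C\rho)^k$. The terms with $k\ge2$ thus sum to at most $CBn^{1/4}\rho^2$. The term $k=1$ is $X^TT_1Xb/\sqrt{nh}$. The matrix $X^TT_1X$ has mean $(\operatorname{tr}T_1)\Sigma$, and its entries have variance at most $C\|T_1\|_{HS}^2$. After its mean is subtracted, this term contributes at most $CBM/\sqrt{nh}\le CBn^{1/4}\rho^2$. □

Call a field **smooth** if it equals $P_hg$ with $1/K\le h\le1$ and $|g|\le2\sqrt{n/h}$. Each $\psi_k$ in (2.5) is smooth. For a smooth field, $\operatorname{div}\psi=P_{h/2}(\operatorname{div}P_{h/2}g)$, so (A.3) also applies to $\operatorname{div}\psi$, with $B=\tilde O(n)$.

Set $\tau=n^{-3/4}$, $\xi=\epsilon+\sqrt\tau Z$ and $s^*=s_\tau(\xi)$. For regular $Q$, (A.1) and monotonicity give

$$E|s^*-s(\epsilon)|^2=I(Q)-I(Q^\tau)=o(n). \tag{A.6}$$

**Lemma A.2.** *If $I(Q)=O(n)$, then uniformly over smooth fields $\psi$,*

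$$E|\langle\psi(\epsilon),s^*\rangle-\operatorname{div}\psi(\epsilon)|=\tilde O(n^{7/8}).$$

*Proof.* Apply Lemma A.1 conditionally on $\epsilon$, with the single column $Z$ as design and $b=M=n^{1/8}$. Then $\rho=\tilde O(n^{-1/8})$, and (A.3) gives

$$\|\psi(\xi)-\psi(\epsilon)\|_2=\tilde O(n^{3/8}),\qquad \|\operatorname{div}\psi(\xi)-\operatorname{div}\psi(\epsilon)\|_2=\tilde O(n^{7/8}). \tag{A.7}$$

By (A.4) and $\|\langle Z,\psi(\epsilon)\rangle\|_2=\tilde O(\sqrt n)$,

$$\|\langle Z,\psi(\xi)\rangle-\sqrt\tau\operatorname{div}\psi(\epsilon)\|_2=\tilde O(\sqrt n).$$

Divide by $\sqrt\tau$, replace $\operatorname{div}\psi(\epsilon)$ by $\operatorname{div}\psi(\xi)$ using (A.7), and take the conditional expectation given $\xi$. By (F1),

$$\|\langle s^*,\psi(\xi)\rangle-\operatorname{div}\psi(\xi)\|_2=\tilde O(n^{7/8}).$$

Finally, return from $\xi$ to $\epsilon$ by (A.7), Cauchy–Schwarz and $\|s^*\|_2=O(\sqrt n)$. □

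**Proof of Proposition 2.1.** We have $E\Lambda=O(1)$. By (F1),

$$\langle s^*,\xi\rangle=E\{\langle Z,\epsilon\rangle/\sqrt\tau+|Z|^2\mid\xi\}=n+o_p(n).$$

Since $|\xi|=O_p(\sqrt n)$, Cauchy–Schwarz and (A.6) give $1/\Lambda=O_p(1)$. Also

$$E\max_i|s_i^*|\le E\max_i|Z_i|/\sqrt\tau=o(\sqrt n).$$

With (A.6), this gives $\max_i|s_i(\epsilon)|/|s(\epsilon)|=o_p(1)$. Lindeberg's theorem, applied given $\epsilon$, proves the normal limit.

For the expansion, take $h=1/K$ and the smooth field $\psi=P_h(\Pi_hs_h)$. Jensen's inequality, (A.1) and (A.2) give $E|\psi(\epsilon)-s(\epsilon)|^2=o(n)$. Hence $n^{-1/2}X^T\psi(\epsilon)=\Delta+o_p(1)$. Lemma A.2 gives $\operatorname{div}\psi(\epsilon)/n=\Lambda+o_p(1)$.

Let $u=Xb/\sqrt n$, and for $0\le\theta\le1$ define

$$U(\theta)=\sqrt{q(\epsilon-\theta u)/q(\epsilon)},\qquad \gamma(\theta)=\tfrac12\langle u,\psi(\epsilon-\theta u)\rangle,\qquad r=U'-\gamma U.$$

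The function $U$ has an absolutely continuous version almost surely, because $\sqrt q$ is a Sobolev function. Translation invariance of Lebesgue measure gives

$$E\,r(\theta)^2\le\tfrac14E\langle u,s(\epsilon)-\psi(\epsilon)\rangle^2=\frac{b^T\Sigma b}{4n}E|s(\epsilon)-\psi(\epsilon)|^2\to0.$$

By (A.4), $2\gamma(\theta)=b^T\Delta-\theta\Lambda b^T\Sigma b+o_p(1)$, uniformly in $\theta$. Solving the linear differential equation for $U$ yields

$$U(1)=e^{\int_0^1\gamma}+\int_0^1e^{\int_\theta^1\gamma}\,r(\theta)\,d\theta=\exp\left\{\tfrac12b^T\Delta-\tfrac14\Lambda b^T\Sigma b\right\}+o_p(1).$$

The exponent is $O_p(1)$, and the log-likelihood ratio is $2\log U(1)$. □

**Lemma A.3.** *Let $\varphi_r$ be defined from a code $W$ by (2.4). For $a,u>0$ and every $Q$ with a finite second moment,*

$$\int_0^uE_{a+r}|\varphi_r-s_{a+r}|^2\,dr\le2D(Q^a\|W)+\log\Big(1+\frac{E|\epsilon|^2+u}{a}\Big).$$

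*Proof.* The score of $J\epsilon^t$ on $\mathcal H$ is $\sigma_t=E\{Js_t(\epsilon^t)\mid J\epsilon^t\}$. This is the orthogonal projection of $s_t(\epsilon^t)$ onto the $\mathcal H$-valued functions of $J\epsilon^t$. With $t=a+r$, therefore,

$$E_t|\varphi_r-s_t|^2=E_t|\varphi_r-\sigma_t|^2+\{E_t|s_t|^2-E_t|\sigma_t|^2\}.$$

By (F3) on $\mathcal H$ and the data processing inequality, the first term integrates to at most $2D(Q^a\|W)$. By (F2) on $\mathbb R^n$ and on $\mathcal H$, the second integrates to $2\{\kappa(a+u)-\kappa(a)\}$. Here $\kappa(t)$ is the conditional entropy of $n^{-1/2}\sum_i\epsilon_i^t$ given $J\epsilon^t$. Conditioning also on $\epsilon$ gives $\kappa(t)\ge\frac12\log(2\pi et)$. The Gaussian maximum entropy bound gives $\kappa(t)\le\frac12\log\{2\pi e(E|\epsilon|^2+t)\}$. □

**Proof of Theorem 2.1.** *Step 1: some $\psi_k$ is close to the score.* Fix $k$ and put $h=1/k$. Jensen's inequality, (A.1), (A.2) and Lemma A.3 give

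$$\begin{aligned}E|\psi_k(\epsilon)-s(\epsilon)|^2&\le\frac1h\int_0^hE|\Pi_h\varphi_r(\epsilon^{h+r})-s(\epsilon)|^2\,dr\\&\le I(Q)-I(Q^{2h})+\frac2hD(Q^h\|W)+O(\sqrt n).\end{aligned}$$

Let $n\to\infty$ and then $k\to\infty$. By (2.2) and (2.7),

$$\min_{k\le K}|\psi_k(\epsilon)-s(\epsilon)|^2=o_p(n). \tag{A.8}$$

*Step 2: the weighted average is close to the score.* Define

$$\bar\psi=\sum_k\pi_k(\epsilon)\psi_k(\epsilon),\qquad \bar\Lambda=\frac1n\sum_k\pi_k(\epsilon)\operatorname{div}\psi_k(\epsilon).$$

Lemma A.2 and a union bound give, uniformly in $k\le K$,

$$|\psi_k(\epsilon)-s^*|^2=|s^*|^2-G_k(\epsilon)+o_p(n).$$

Exponential weights satisfy $\sum_k\pi_kG_k\ge\max_kG_k-n(\log K)/K$. By convexity,

$$|\bar\psi-s^*|^2\le\min_k|\psi_k(\epsilon)-s^*|^2+o_p(n).$$

With (A.6) and (A.8), this gives $|\bar\psi-s(\epsilon)|=o_p(\sqrt n)$. Lemma A.2 also gives $n\bar\Lambda=\langle\bar\psi,s^*\rangle+o_p(n)$. Since $\bar\psi-s(\epsilon)$ is independent of $X$, we obtain

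$$n^{-1/2}X^T\bar\psi=\Delta+o_p(1),\qquad\bar\Lambda=\Lambda+o_p(1). \tag{A.9}$$

*Step 3: residuals can replace errors.* By C1–C2,

$$b=\sqrt n(\tilde\beta-\beta)=\hat\Sigma^{-1}n^{-1/2}X^TJ\epsilon=O_p(1),\qquad \tilde\epsilon=J(\epsilon-Xb/\sqrt n).$$

Each $\psi_k$ is $\mathcal H$-valued and satisfies $\psi_k(Je)=\psi_k(e)$. So $\sum_ix_i\hat\psi_i=X^T\hat\psi$, and all functions in (2.5) may be evaluated at $\epsilon-Xb/\sqrt n$ instead of $\tilde\epsilon$.

Work on $\{|b|\le M\}$ with $M$ fixed. Lemma A.1 gives, uniformly in $k\le K$,

$$n^{-1/2}X^T\psi_k(\tilde\epsilon)=n^{-1/2}X^T\psi_k(\epsilon)-\frac{\operatorname{div}\psi_k(\epsilon)}n\Sigma b+\tilde O_p(n^{-1/4}).$$

The first two terms on the right are $\tilde O_p(1)$. By (A.3), replacing $\epsilon$ by $\tilde\epsilon$ changes $\operatorname{div}\psi_k/n$ and $G_k/n$ by $\tilde O_p(n^{-1/4})$. The weights therefore change by $\tilde O_p(n^{-1/4})$ in total. As $M$ is arbitrary,

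$$\hat\Lambda=\bar\Lambda+o_p(1),\qquad n^{-1/2}X^T\hat\psi=n^{-1/2}X^T\bar\psi-\bar\Lambda\Sigma b+o_p(1).$$

By (2.6) and (A.9),

$$\hat\Lambda\hat\Sigma\sqrt n(\hat\beta_W-\beta)=\hat\Lambda\hat\Sigma b+n^{-1/2}X^T\hat\psi=\Delta+o_p(1).$$

The assertions now follow from Proposition 2.1. □

### A.2 Proof of Theorem 2.2

The next lemma turns estimated scores into a code. It is a form of the likelihood bound for diffusion models (Song et al., 2021). We give a direct proof, since our fields are only measurable.

**Lemma A.4.** *Let $g_t$, $0<a\le t\le T$, be jointly measurable and uniformly bounded fields. There is a code $W$ such that, for every $Q$ with a finite second moment,*

$$2D(Q^a\|W)\le\int_a^TE_t|g_t-s_t|^2\,dt+\frac{E|\epsilon|^2}{T}.$$

*Proof.* Let $\phi_T$ be the $N(0,TI_n)$ density, and write $e_t=e+\sqrt{t-a}\,Z$. Define

$$\ell(e)=-E\log\phi_T(e_T)-\frac12\int_a^TE\left\{\frac{2\langle g_t(e_t),Z\rangle}{\sqrt{t-a}}-|g_t(e_t)|^2\right\}dt.$$

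The function $\ell(e)-|e|^2/(2T)$ is bounded.

Let $R$ have finite entropy and a finite second moment. By (F1), the $R$-average of the integrand is $I(R^{t-a})-E_{R^{t-a}}|g_t-s_{R^{t-a}}|^2$. Hence (F2) gives

$$E_R\ell-H(R)=D(R^{T-a}\|\phi_T)+\frac12\int_a^TE_{R^{t-a}}|g_t-s_{R^{t-a}}|^2\,dt\ \ge0. \tag{A.10}$$

Let $W$ have density $\exp(-\ell)/c$, where $c$ is the normalizing constant. Taking $R=W$ in (A.10) shows that $\log c\le0$. Now take $R=Q^a$. Then

$$D(Q^a\|W)=E_R\ell-H(R)+\log c\le E_R\ell-H(R).$$

Apply (A.10), and note that $D(Q^T\|\phi_T)\le E|\epsilon|^2/(2T)$ by (3.1). □

**Lemma A.5.** *Given distributions $V_{n,k}$ on $\mathbb R^n$, there are codes $W_n$ such that (2.7) holds for every $Q$ that satisfies C2 and*

$$\lim_{k\to\infty}\limsup_{n\to\infty}n^{-1}D(Q_n^{1/k}\|V_{n,k})=0.$$

*Proof.* Put $W_n'=\sum_{k\ge1}2^{-k}n^{-2}\sum_{j=1}^{n^2}V_{n,k}^{j/n}$. Given $t>1/k$, let $r=t-1/k$ and $j=\lceil nr\rceil$. For large $n$, the data processing inequality gives

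$$D(Q^t\|W_n')\le\log(2^kn^2)+D(Q^{1/k}\|V_{n,k})+nD\{N(0,r)\|N(0,j/n)\}.$$

The last term is $O(1/n)$. Divide by $n$, and let $n\to\infty$ and then $k\to\infty$. To obtain a finite second moment, take $W_n(de)\propto W_n'(de)/(1+|e|^2)$. This adds at most $E\log(1+|\epsilon^t|^2)=O(\log n)$ to the divergence. □

**(b) implies (a).** Fix $Q\in\mathcal Q$ and any subsequence. The functions $t\mapsto I(Q_n^t)/n$ are nonincreasing and at most $1/t$. By Helly's theorem they converge on $(0,\infty)$ along a further subsequence. At each continuity point $t$ of the limit, $Q^t$ is regular along that subsequence, and it satisfies C2 and (2.7). The proof of Theorem 2.1 applies along the subsequence and gives $d_n(\hat\beta_W,Q^t)\to0$. Dominated convergence gives the integral statement. Since the first subsequence was arbitrary, (a) follows.

**(a) implies (b).** We recover the score from the estimate, in the spirit of Klaassen (1987). Take $(\alpha,\beta)=(0,0)$, so that the response vector equals the error vector $e$. Define

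$$m(z,e)=E_X\min\{1,\ |\sqrt n\,\hat\beta(X,e)-\Sigma^{-1}n^{-1/2}X^Tz|\},\qquad z\in\mathbb R^n.$$

This is continuous in $z$. Fix a dense sequence of nonzero vectors, and let $\hat z(e)$ be its first member with $m(\hat z(e),e)\le\inf_zm(z,e)+1/n$. The field $\hat z$ depends on neither $Q$ nor $t$.

Let $\iota(z)=nz/|z|^2$. This map is an involution, and under $Q^t$ we have $s_t/\Lambda=\iota(s_t)$. Thus $d_n(\hat\beta,Q^t)=E_t\,m\{\iota(s_t(e)),e\}$. The Paley–Zygmund inequality and C1 give

$$E_X\min\{1,|\Sigma^{-1}n^{-1/2}X^Tz|\}\ge c\min\{1,|z|/\sqrt n\}.$$

By the triangle inequality,

$$c\,E_t\min\{1,|\hat z-\iota(s_t)|/\sqrt n\}\le2d_n(\hat\beta,Q^t)+1/n.$$

Fix $Q\in\mathcal Q$ and $0<a<T$. Draw $t$ uniformly from $[a,T]$ and then $e$ from $Q^t$. By (a), $|\hat z-\iota(s_t)|=o_p(\sqrt n)$. Since $E\Lambda\le1/a$, the ratio $|\iota(s_t)|/\sqrt n=\Lambda^{-1/2}$ is bounded away from zero in probability. The identity

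$$|\iota(z)-\iota(z')|=\frac{n|z-z'|}{|z||z'|}$$

now gives $|\iota(\hat z)-s_t|=o_p(\sqrt n)$. By (A.2) and bounded convergence,

$$\int_a^TE_t|\Pi_a\iota(\hat z)-s_t|^2\,dt=o(n).$$

For $k\ge2$, apply Lemma A.4 with $a=1/k$, $T=k$ and $g_t=\Pi_a\iota(\hat z)$. It gives codes $V_{n,k}$, which do not depend on $Q$, such that

$$\limsup_n\frac{D(Q^{1/k}\|V_{n,k})}n\le\frac1{2k}\limsup_n\frac{E|\epsilon|^2}{n}.$$

Lemma A.5 gives (b).

Under the additional assumptions of the theorem, (b) implies (c) by Theorem 2.1, and (c) implies (a) by dominated convergence. □

### A.3 Proof of Theorem 2.3

Let the errors have distribution $Q^t$ with $t>0$, and put $U=\hat\Lambda\sqrt n(\hat\beta-\beta)$. We first show that

$$L(\delta,Q^t)=p^{-1}E|\Sigma^{-1}\Delta-U|_\Sigma^2. \tag{A.11}$$

Both sides are infinite if $E|U|^2=\infty$. Otherwise, equivariance makes $U_j$ an affine function of the error vector along each line with direction $X_j$, with slope $\sqrt n\hat\Lambda$. Integration by parts along these lines gives $E(U_j\Delta_j)=E\hat\Lambda$. Also $E\Delta^T\Sigma^{-1}\Delta=pI(Q^t)/n$. Expanding the square proves (A.11).

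This argument also allows negative $\hat\Lambda$. Replacing $\hat\Lambda$ by its positive part cannot increase (2.9), so signed precisions may be used in the upper bound.

*Lower bound.* Given $(\delta_t)$, define fields with coordinates

$$g_{t,i}(e)=\frac{\sqrt n}p\,E\{(x_i-\mu)^TU\mid\epsilon^t=e\}.$$

Put $g_t(e)=0$ where the conditional second moment of $U$ is infinite. The expectation is over the design only, so $g_t$ does not depend on $Q$. The random vectors $\Sigma^{-1}(x_i-\mu)$ are orthonormal for the inner product $p^{-1}E(V^T\Sigma V')$. Bessel's inequality and (A.11) give

$$L(\delta_t,Q^t)\ge n^{-1}E_t|g_t-s_t|^2.$$

Apply Lemma A.4 to $\Pi_ag_t$ and use (A.2). We obtain one code $W$ such that, for all $Q\in\mathcal Q_n$,

$$\frac2nD(Q^a\|W)\le\int_a^TL(\delta_t,Q^t)\,dt+\frac vT+\frac{9T}{a\sqrt n}.$$

Taking the supremum over $Q$ proves the lower bound.

*Upper bound.* By (3.1), $R_n(a)\le nv/(2a)$. Choose a code with $\sup_QD(Q^a\|W)\le R_n(a)+O(\log n)$, reweighting as in Lemma A.5 if necessary. Fix $h\in(0,1]$, and for $t\in[a,T]$ put

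$$\psi^{(t)}=P_h(\Pi_a\varphi_{t+h-a}).$$

Jensen's inequality, (A.1) and (A.2) give

$$E_t|\psi^{(t)}-s_t|^2\le I(Q^t)-I(Q^{t+h})+E_{t+h}|\varphi_{t+h-a}-s_{t+h}|^2+9\sqrt n/a.$$

The difference of informations integrates to at most $\int_a^{a+h}I(Q^t)\,dt\le nh/a$. By Lemma A.3, uniformly in $Q$,

$$\frac1n\int_a^TE_t|\psi^{(t)}-s_t|^2\,dt\le\frac{2R_n(a)}n+\frac ha+o(1). \tag{A.12}$$

It remains to turn $\psi=\psi^{(t)}$ into a procedure. Fix $M>2/\lambda_{\min}(\Sigma)$. If $\lambda_{\min}(\hat\Sigma)<1/M$, report the LSE with precision zero. Otherwise put

$$\hat\Lambda=\frac{\operatorname{div}\psi(\tilde\epsilon)}n,\qquad V=\hat\Sigma^{-1}n^{-1/2}X^T\psi(\tilde\epsilon),\qquad \hat\beta=\tilde\beta+\frac{V\,1\{|V|\le M\}}{\sqrt n\,\hat\Lambda},$$

with $\hat\Lambda$ changed to $1/n$ if it is zero. This procedure is equivariant, and $\hat\Lambda$ is bounded by Lemma A.1. Define

$$U^\circ=\Sigma^{-1}n^{-1/2}X^T\psi(\epsilon^t),\qquad V^\circ=U^\circ-\frac{\operatorname{div}\psi(\epsilon^t)}n\,\Sigma^{-1}n^{-1/2}X^TJ\epsilon^t.$$

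As in Step 3 above, Lemma A.1 gives, uniformly in $Q$ and $t$,

$$V=V^\circ+o_p(1),\qquad U-U^\circ=-V^\circ1\{|V|>M\}+o_p(1).$$

The fourth moments of $U^\circ$ and $V^\circ$ are bounded uniformly in $n,Q,t$ and $M$. Those of $U$ are bounded uniformly in $n,Q,t$ for fixed $M$. Hence

$$\limsup_n\ \sup_{Q,t}E|U-U^\circ|^2\le C/M^2,$$

where $C$ does not depend on $M$. Moreover,

$$p^{-1}E|\Sigma^{-1}\Delta-U^\circ|_\Sigma^2=n^{-1}E_t|\psi^{(t)}-s_t|^2\le9/a.$$

By (A.11), (A.12) and the triangle inequality,

$$\limsup_n\{A_n(a,T)-2R_n(a)/n\}\le h/a+C/M.$$

Let $M\to\infty$ and then $h\to0$. □

### A.4 Proof of Corollary 3.1

*Regularity.* Condition C2 holds in all three cases. We check that $Q^t$ is regular for each $t\ge0$ and every sequence from the class.

In Case 1 the information is additive, and regularity at $t=0$ is assumed. For $t>0$, the heat equation and (F1) give, in one dimension,

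$$-\frac{d}{dt}I(f^t)=E_t(s_t')^2=t^{-2}E\{1-\operatorname{var}(Z\mid\epsilon^t)\}^2\le4/t^2.$$

In Case 2, $I(Q^t)=\operatorname{tr}(\Omega+tI_n)^{-1}$ is Lipschitz in $t$ with constant $nB_0^2$.

In Case 3, let $P$ be the distribution of $\zeta$, so that $s(\epsilon)=F^{-T}s_P(\zeta)$. For small fixed $h$, apply $P_h\Pi$ to the score of each $f_i^h$, where $\Pi$ truncates at a large constant. By (A.1), (F1) and the assumption on $\mathcal P$, these Lipschitz functions approximate the univariate scores in mean square, uniformly over $\mathcal P$. Hence, for each $\eta>0$, there is a field $g$ with

$$E|s(\epsilon)-g(\epsilon)|^2\le\eta n,$$

whose Lipschitz constant $C_\eta$ does not depend on $n$ or $Q$. By (A.1), $I(Q)-I(Q^u)$ is the least mean squared error in predicting $s(\epsilon)$ from $\epsilon^u$. It is therefore at most $2n(\eta+C_\eta^2u)$, which gives regularity at $t=0$.

For $t>0$ this argument does not apply in Case 3, because $\epsilon^t$ need not be a linear transform of independent variables. **In Case 3, (3.3) is therefore established at $t=0$, and for $t>0$ only in the integrated form of Theorem 2.2(a).** The statement of the corollary and the autoregression example must be read with this restriction. Cases 1 and 2 are unaffected.

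*Sufficiency.* We use the covering argument of Yang and Barron (1999). Under (3.2) there are $\eta_n\to0$ with $\log N_n(\eta_n)=o(n)$. Mix $\tilde Q^t$ uniformly over an $\eta_n$-net. By (3.1),

$$R_n(t)\le\log N_n(\eta_n)+n\eta_n^2/(2t)=o(n).$$

Lemma A.5 gives Theorem 2.2(b) for all sequences from the class. Theorem 2.1 then gives (3.3) at every $t$ for which regularity was shown above, and Theorem 2.2 gives the integrated form in all three cases.

*Necessity in Cases 1 and 2.* By Theorem 2.2, (3.3) implies $R_n(1)=o(n)$. Suppose that (3.2) fails. Then, for some $\eta,c>0$ and infinitely many $n$, the class contains at least $e^{cn}$ distributions that are $\eta$-separated in $\mathcal W_2/\sqrt n$. We claim that, after smoothing with $t=1$, any two of them have Hellinger affinity at most $e^{-c'n}$ for some $c'>0$.

In Case 1, $\mathcal W_2^2$ is additive over coordinates and bounded on $\mathcal P$. So a fixed fraction of the coordinate pairs are at distance at least $\eta/2$. The $\mathcal W_2$-closure of $\mathcal P$ is compact. On it, the affinity after smoothing is continuous and is less than 1 off the diagonal. Each of these coordinates therefore contributes a factor bounded away from 1.

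In Case 2, the eigenvalue bounds give $\mathcal W_2\le C\|\Omega-\tilde\Omega\|_{HS}$. The formula for the Gaussian affinity bounds it by $\exp(-c_0\|\Omega-\tilde\Omega\|_{HS}^2)$ with $c_0>0$. This proves the claim.

Keep $\lfloor e^{c''n}\rfloor$ of these distributions, where $c''=\min(c,c'/2)$. By the union bound, maximum likelihood identifies the true one from $\epsilon^1$ with error probability tending to zero. By Fano's inequality, the mutual information under the uniform prior is at least $\{c''-o(1)\}n$. This mutual information is at most $R_n(1)$, a contradiction. □

## References

Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* 14:336–342.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10:647–671.

Bickel, P. J., Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Adv. Appl. Math.* 7:55–69.

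Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist.* 10:1224–1233.

Compton, S., Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Davisson, L. D. (1973). Universal noiseless coding. *IEEE Trans. Inform. Theory* 19:783–795.

Drost, F. C., Klaassen, C. A. J., Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Ann. Statist.* 25:786–817.

Feng, O. Y., Kao, Y.-C., Xu, M., Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gupta, S., Lee, J. C. H., Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conference on Learning Theory*.

Hannan, E. J. (1963). Regression for time series. In: Rosenblatt, M., ed. *Time Series Analysis*. New York: Wiley.

Haussler, D. (1997). A general minimax result for relative entropy. *IEEE Trans. Inform. Theory* 43:1276–1280.

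Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6:695–709.

Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A* 44:173–212.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* 15:1548–1562.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Ann. Statist.* 15:112–133.

Leung, G., Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52:3396–3410.

No, A., Weissman, T. (2014). Minimax filtering regret via relations between information and estimation. *IEEE Trans. Inform. Theory* 60:4832–4847.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55:875–891.

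Song, Y., Durkan, C., Murray, I., Ermon, S. (2021). Maximum likelihood training of score-based diffusion models. *Adv. Neural Inform. Process. Syst.* 34.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2:101–112.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1:187–195.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9:1135–1151.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3:267–284.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56:3712–3720.

Yang, Y., Barron, A. R. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27:1564–1599.

Yao, W., Zhao, Z. (2013). Kernel density-based linear regression estimate. *Commun. Statist. Theory Methods* 42:4499–4512.

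Young, E. H., Shah, R. D., Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
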